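# Monotone Limits and Duality in Stationary Linear Programs

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and problem setting

We study linear programs over an infinite horizon in which the same finite system of inequalities is imposed at every stage. Suppose that the initial state lies in the relative interior of the set of feasible initial states. We shall show that such a program then has no duality gap with respect to prices of polynomial growth, and that its value is a monotone limit, from above and from below, of values attained by linearly recurrent solutions. No condition is imposed on the matrices.

Let $A$ and $B$ be real $m\times d$ matrices, $b\in R^m$, $c\in R^d$ and $0<\delta<1$. Consider the system
$$Ax(t)+Bx(t+1)\ge b\qquad(t=0,1,2,\dots).\tag{1}$$
Denote by $V$ the set of initial states $x(0)$ of its solutions. For $a\in R^d$ put
$$S(a)=\Big\{x;\ x\text{ satisfies (1)},\ x(0)=a,\ \sum\delta^t|x(t)|<\infty\Big\},$$
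$$M(a)=\inf\Big\{\sum\delta^t\,c\cdot x(t);\ x\in S(a)\Big\},\qquad \Delta=\{a;\ S(a)\ne\emptyset\}.$$
A sequence is *tempered* if it is $O(t^k)$ for some $k$, and *rapidly decreasing* if it is $O(t^{-k})$ for every $k$. The feasible set and the value of the dual program are
$$S^*=\{w\ge0;\ w\text{ tempered},\ \delta A^{\top}w(t+1)+B^{\top}w(t)=\delta c\text{ for all }t\},$$
$$M^*(a)=\sup\Big\{(c-A^{\top}w(0))\cdot a+\sum\delta^t\,b\cdot w(t);\ w\in S^*\Big\}.$$
As usual $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. We call a sequence *linearly recurrent* (l.r.) if it agrees for large $t$ with a finite sum of terms $\alpha^tP(t)$, where $\alpha$ is complex and $P$ is a polynomial. The relative interior is denoted by ri. We shall establish the following.

(I) Every solution of (1) is a pointwise limit of l.r. solutions, and every point of $\operatorname{ri}V$ is the initial state of an l.r. solution.

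(II) If $a\in\operatorname{ri}\Delta$, then $M(a)=M^*(a)$, and neither value changes when only l.r. solutions are admitted.

(III) For rational data, one can construct finite linear programs whose values decrease and increase to $M(a)$, provided that $a$ is not on the relative boundary of $\Delta$. One can decide whether $a\in V$, provided that $a$ is not on the relative boundary of $V$.

The examples in §6 show that the relative interior cannot be dispensed with in (I) and (II), and that bounded prices do not suffice. We give no bound on the running time in (III).

M. Yamasaki [15] studied monotone limits of programs in paired spaces. His Theorem 1 derives convergence from the density of a union of feasible sets, and his Theorems 2, 7 and 8 obtain convergence from interior points of cones. For finite programs and increasing right-hand sides, his Theorem 9 needs no interior point. Statement (I) supplies density for stationary programs without interior points of cones, and (II) yields the counterpart of his Theorem 9 (Corollary 2).

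Duality and finite approximation over an infinite horizon were treated, under additional hypotheses on the data or under transversality conditions, by R. C. Grinold [5; 6], J. J. M. Evers [4] and H. E. Romeijn, R. L. Smith and J. C. Bean [13]. For the approximation of $V$ under control-theoretic hypotheses, see [7]. System (1) is also known as a linear constraint loop [2]. T. Karimov, J. Ouaknine and J. Worrell [8] recently proved that a solvable system has *some* exponential-polynomial solution and that solvability is decidable; its complexity is determined in [9]. The initial state is free in those theorems, whereas here it is prescribed. Statement (I) is an analogue for inequalities of B. Malgrange's approximation theorem for equations [10].

## § 2. Preliminaries

We work mainly with the homogeneous system
$$Ax(t)+Bx(t+1)\ge0\qquad(t\ge0).\tag{2}$$
Equations, absolute-value bounds and constraints of higher order can be brought to this form by adding rows and variables.

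Let $\sigma$ be the shift, $(\sigma x)(t)=x(t+1)$, and put $L=A+B\sigma$. We write $L_i$ for the $i$-th row of $L$ and $L_J$ for the rows in a set $J$. Put $\rho(x)=\limsup|x(t)|^{1/t}$ and
$$\hat s(\mu)=\sum_{t\ge0}s(t)\mu^{-t-1}\qquad(|\mu|>\rho(s)).$$
For a polynomial $h$, the transform of $h(\sigma)s$ differs from $h\hat s$ by a polynomial. Hence, if $s_i=L_iy$ and the $h_i$ are rational functions,
$$\sum h_iL_i=0\quad\text{implies that}\quad\sum h_i\hat s_i\ \text{ is rational}.\tag{3}$$
The last sum is a polynomial if the $h_i$ are polynomials.

Let $\kappa$ be one of $\lambda+$, $\lambda-$, $\infty$. The field of real rational functions is ordered by the sign near $\kappa$; such orderings are used for related questions in [3]. Tucker's theorem on complementary supports [14] holds in every ordered field. After clearing denominators it reads as follows.

**PROPOSITION 1.** *Any set $J$ of rows has a partition $J=J'\cup J''$, with a polynomial vector $\xi$ and polynomials $h_i$ $(i\in J'')$, such that:*

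- *$L_i(\mu)\xi(\mu)>0$ near $\kappa$ for $i\in J'$, and $L_i\xi=0$ for $i\in J''$;*
- *$h_i(\mu)>0$ near $\kappa$ for $i\in J''$, and $\sum_{i\in J''}h_iL_i=0$.*

We also need some standard consequences of the Smith normal form.

**PROPOSITION 2.** *Let $P$ be a matrix of polynomials in $\sigma$.*

(a) *Let $\mathcal X$ be the class of all sequences, of finitely supported, tempered or rapidly decreasing sequences, or of sequences with $\rho\le\lambda$. If $Px\in\mathcal X$, then $Px=Px'$ for some $x'\in\mathcal X$. For the Fréchet spaces of all sequences and of rapidly decreasing sequences, $x'$ may be chosen to depend linearly and continuously on $Px$.*

(b) *If $Px=0$, then $x$ is a pointwise limit of l.r. solutions $x^n$ of this equation with $\rho(x^n)\le\rho(x)$. If $\rho(x)<\theta$, they converge in the norm $\sup\theta^{-t}|x(t)|$. If $x$ is tempered, there is a solution $z$ on all the integers, tempered in both directions, with $\rho(x-z)<1$.*

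(c) *Let $\mathcal N$ be a module of polynomial rows, $\alpha\neq0$, and $\varphi$ a linear functional on $\mathcal N$ which vanishes on $(\sigma-\alpha)^k\mathcal N$. Then there is $u(t)=\alpha^tQ(t)$, with $Q$ a polynomial vector, such that $(hu)(0)=\varphi(h)$ for all $h\in\mathcal N$.*

PROOF. We may take $P$ diagonal. For (a), invert each factor $\sigma-\alpha$ by whichever of the formulas
$$\sum_{k<t}\alpha^{t-1-k}f(k),\qquad-\sum_{k\ge0}\alpha^{-k-1}f(t+k)$$
preserves $\mathcal X$.

In (b), each coordinate is either free or satisfies a nontrivial recurrence. To obtain $x^n$, truncate the free coordinates. To obtain $z$, extend them by zero, and keep only the terms with $|\alpha|=1$ in the other coordinates.

For (c), choose a basis $f_j$ of all rows such that $\mathcal N$ has a basis of the form $d_jf_j$. Then solve $d_j(\sigma)(f_ju)(t)=\varphi(\sigma^td_jf_j)$ among the sequences $\alpha^t\times$ polynomial. ∎

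The next lemma is a trace argument of the kind used in [1].

**LEMMA 1.** *A real $n\times n$ matrix of rank at most $r$, whose entries have mean absolute value $\gamma$, has a diagonal entry not exceeding $4r\gamma$.*

PROOF. At least $n/2$ rows have absolute sum at most $2n\gamma$. The corresponding principal submatrix has at most $r$ nonzero eigenvalues, each of modulus at most $2n\gamma$. Its trace is therefore at most $2rn\gamma$. ∎

For an integer $e$, we say that a sequence $s\ge0$ has property $(C_e)$ if
$$\sum_{t<T}s(t)=O(T^e)\quad\text{in case }e\ge1,\qquad\sum_t(1+t)^{-e}s(t)<\infty\quad\text{in case }e\le0.$$
Put $\mu=1+\varepsilon$ and let $\varepsilon\downarrow0$. For $e\ge0$, $(C_e)$ is equivalent to the boundedness of $\varepsilon^e\hat s(\mu)$. For $e<0$, it implies by Taylor's formula that $\varepsilon^e\hat s(\mu)$ is a rational function plus $O(1)$.

**LEMMA 2.** *Assume that $s_i=L_iy$ is non-negative and tempered for $i\in J$. Then there are a set $K\subset J$, integers $e_i$ $(i\in J\setminus K)$, a polynomial sequence $u$ and a vector $\xi$ of rational functions with the following properties.*

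(i) *For $i\in K$, we have $\rho(s_i)<1$, $L_iu=0$ and $L_i\xi=0$.*

(ii) *For $i\in J\setminus K$, $s_i$ has property $(C_{e_i})$ and $(1-\mu)^{e_i-1}L_i(\mu)\xi(\mu)$ is regular at $\mu=1$.*

(iii) *If $e_i\ge1$, then $L_iu$ has degree exactly $e_i-1$ and a positive leading coefficient. If $e_i\le0$, then $L_iu=0$ and the function in* (ii) *is positive at $1$.*

PROOF. To begin with, let $e_i$ be the least $e$ for which $s_i$ has $(C_e)$, and $e_i=-\infty$ if $s_i$ is rapidly decreasing.

*Construction of $u$.* Let $\mathcal N_0$ be the module generated by the rows $(\sigma-1)^{\max(e_i,0)}L_i$. Let $\mathcal N$ be generated by $\mathcal N_0$ and the rows $g_i=(\sigma-1)^{e_i-1}L_i$ with $e_i\ge1$. For $h\in\mathcal N_0$ the transform of $hy$ is bounded as $\varepsilon\downarrow0$. By the minimality of $e_i$, no nontrivial non-negative combination of the $g_i$ lies in $\mathcal N_0$. Hence some functional on $\mathcal N$ vanishes on $\mathcal N_0\supset(\sigma-1)\mathcal N$ and is positive on every $g_i$. Proposition 2(c) gives $u$.

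*Construction of $\xi$.* Let $\mathcal O$ be the ring of rational functions regular at $1$. In the space of rational rows modulo the span of the $L_i$ with $e_i=-\infty$, consider the free $\mathcal O$-module $\mathcal M$ generated by the rows $g_i'=(-\varepsilon)^{e_i-1}L_i$ with $e_i$ finite.

Suppose that a nontrivial non-negative combination $\sum_{e_i\le0}a_ig_i'$ lies in $\varepsilon\mathcal M$. By (3), $\sum a_i(-\varepsilon)^{e_i-1}\hat s_i$ is then a rational function plus $O(1)$. Subtract from $\hat s_i$ its Taylor polynomial of degree $n=-e_i$. What remains of the $i$-th term is $a_i\sum_ts_i(t)r(t,\varepsilon)$, where
$$r\ge0,\qquad\lim_{\varepsilon\downarrow0}r(t,\varepsilon)=\binom{t+n+1}{n+1},\qquad\varepsilon\,r(t,\varepsilon)=O((1+t)^n)\ \text{ uniformly}.$$
The sum of these remainders is $o(1/\varepsilon)$ by dominated convergence, and it tends to $\infty$ by the minimality of $e_i$. This is impossible for a rational function plus $O(1)$.

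Therefore some real functional on $\mathcal M/\varepsilon\mathcal M$ is positive on every $g_i'$ with $e_i\le0$. Lift it to an $\mathcal O$-linear map $\mathcal M\to\mathcal O$ and extend it to all rational rows. It is then given by a vector $\xi$, which has the required properties for finite $e_i$ and satisfies $L_i\xi=0$ for $e_i=-\infty$.

*The rows with $e_i=-\infty$.* Apply Proposition 1 to these rows at $1-$, obtaining a partition $K'\cup K$ and a vector $\xi'$. Add $\varepsilon^{2n}\xi'$ to $\xi$, with $n$ large. For $i\in K'$ redefine $e_i$ so that $1-e_i$ is the order of the zero of $L_i\xi$ at $1$. Then (ii) and (iii) hold.

On $K$ we have a relation $\sum(1-\sigma)^{k_i}a_i(\sigma)s_i=0$ with $a_i(1)>0$. Let $k=\max k_i$, and let $f_i\ge0$ be obtained from $s_i$ by taking tail sums $k-k_i$ times. All these sequences decrease rapidly, so $\sum a_i(\sigma)f_i=0$. Write $a_i=a_i(1)-(1-\sigma)b_i$ and sum from $t$ to $\infty$. For suitable $C$ and $l$ we get
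$$F(t):=\sum_ia_i(1)\sum_{\tau\ge t}f_i(\tau)=\sum_ib_i(\sigma)f_i(t)\le C\,(F(t)-F(t+l)).$$
Thus $F$ decays exponentially, and so does each $s_i$ with $i\in K$. ∎

## § 3. The pairing at infinity

We call $q$ a *dual sequence* if $A^{\top}q(t+1)+B^{\top}q(t)=0$ for all $t\ge0$. With $p(t)=A^{\top}q(t)$ we have
$$q(t)\cdot Lx(\tau)=p(t)\cdot x(\tau)-p(t+1)\cdot x(\tau+1).\tag{4}$$
Whenever the limit exists, we put
$$\beta(x)=\lim_{t\to\infty}p(t)\cdot x(t)=p(0)\cdot x(0)-\sum_tq(t)\cdot Lx(t).$$
First we treat the case in which $q$ and $x$ have critical growth.

**LEMMA 3.** *Let $q$ be a dual sequence, $K$ a set of rows and $e_i$ $(i\notin K)$ integers. Let $z$ be a real sequence on all the integers, tempered in both directions, with $L_Kz=0$. For $i\notin K$ assume that $q_i\ge0$ has $(C_{1-e_i})$, that $|L_iz|$ has $(C_{e_i})$, and that the negative part of $L_iz(t)$ is $O(t^{e_i-3})$ as $t\to\infty$.*

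*Then $\beta(z)$ exists. It is a limit of numbers $\beta(v)$, where $v$ is tempered and l.r., $L_iv=0$ if $i\in K$ or $e_i\le0$, and $\liminf t^{1-e_i}L_iv(t)\ge0$ if $e_i\ge1$.*

PROOF. *Step 1.* We show that
$$\sup_{|k|\le T/8}\ \sum_{i\notin K}\sum_{t\ge T}q_i(t)\,|L_iz(t+k)|\longrightarrow0\qquad(T\to\infty).\tag{5}$$
Write $\|\cdot\|_I$ for the $\ell^1$-norm on an interval $I$, and put
$$\gamma_n=\frac1n\sum_{i\notin K}\|q_i\|_{[n,4n)}\,\|L_iz\|_{[n/2,5n)}.$$
Let $|k|\le n/2$. For $n\le t,\tau<2n$ consider the matrix with entries
$$p(t)\cdot z(\tau+k)-p(t+2n)\cdot z(\tau+k+2n)=\sum_{j<2n}q(t+j)\cdot Lz(\tau+k+j).$$
Its rank is at most $2d$, and its entries have mean absolute value at most $2\gamma_n$. By Lemma 1, the sum of $q(j)\cdot Lz(j+k)$ over some interval lying between $[2n,3n)$ and $[n,4n)$ is at most $16d\gamma_n$. Since $q_i(j)=O(j^{1-e_i})$, the negative terms contribute $O(1/n)$. Hence
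$$\sum_{i\notin K}\ \sum_{2n\le j<3n}q_i(j)\,|L_iz(j+k)|\le16d\gamma_n+O(1/n).$$
The $i$-th term of $\gamma_n$ is $O(n^{e_i-1}\|q_i\|_{[n,4n)})$ if $e_i\ge1$, and $O(n^{-e_i}\|L_iz\|_{[n/2,5n)})$ if $e_i\le0$. Summation over $n_0=[T/2]$, $n_{l+1}=[3n_l/2]$ gives (5).

Thus $\psi(k)=\beta(\sigma^kz)$ exists for every integer $k$. By (4) and $L_Kz=0$, the product $p(t)\cdot z(\tau)$ is polynomially bounded in $t$ and $|\tau|$. By (5), $\psi$ is then tempered in both directions. The matrix
$$\psi(k-l)=\lim_tp(t+l)\cdot z(t+k)$$
has rank at most $d$, so the translates of $\psi$ span a finite-dimensional space. Consequently $\psi$ is a finite sum of terms $\psi_\alpha(k)=\alpha^k\times$ polynomial with $|\alpha|=1$. We put $\psi_\alpha=0$ for all other $\alpha$.

*Step 2.* Fix $\alpha$ with $|\alpha|=1$, put $\mu=\alpha(1+\varepsilon)$, and let Lim denote the limit along a fixed ultrafilter converging to $\varepsilon=0+$. Call a tempered complex sequence $f$ *regular* if $(\mu-\alpha)\hat f(\mu)$ is the sum of a polynomial in $1/\varepsilon$ without constant term and a bounded function. Define $\operatorname{res}f$ as the Lim of that bounded function. If $f=\alpha^t\times$ polynomial, then $f$ is regular and $\operatorname{res}f=f(0)$.

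The complex polynomial rows $h$ for which $hz$ is regular form a finitely generated module $\mathcal N$. The functional $h\mapsto\operatorname{res}(hz)$ vanishes on $(\sigma-\alpha)^k\mathcal N$ for some $k$. Proposition 2(c) gives $u^\alpha=\alpha^t\times$ polynomial with
$$(hu^\alpha)(0)=\operatorname{res}(hz)\qquad(h\in\mathcal N).\tag{6}$$
If the transform of $hz$ is bounded, it follows that $hu^\alpha=0$. Hence $L_iu^\alpha=0$ if $i\in K$ or $e_i\le0$. If $e_i\ge1$, then $(\sigma-\alpha)^{e_i}L_iu^\alpha=0$, and (6) with $h=(\sigma-\alpha)^{e_i-1}L_i$ gives
$$L_iu^\alpha(t)=\frac{t^{e_i-1}}{(e_i-1)!}\operatorname{Lim}\ \varepsilon^{e_i}\sum_{\tau\ge0}\frac{L_iz(\tau)\,\alpha^{t-\tau}}{(1+\varepsilon)^{\tau+1}}+O(t^{e_i-2}).\tag{7}$$
In particular $u^\alpha$ also satisfies (5).

*Step 3.* We claim that $\beta(u^\alpha)=\psi_\alpha(0)$. Otherwise there is a complex polynomial $g$ such that $y=g(\sigma)(z-u^\alpha)$ satisfies $\beta(\sigma^ky)=\alpha^k$ for all $k\ge0$. The sequences $|L_iy|$ have $(C_{e_i})$, and (5) holds for $y$ with $T/9$ in place of $T/8$.

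For $e_i\ge1$ choose a finitely supported $\tilde q_i$ with
$$\sum_t(q_i-\tilde q_i)(t)\,\alpha^tt^j=0\qquad(0\le j<e_i).$$
For $e_i\le0$ put $\tilde q_i=0$. Let $h=p(0)^{\top}-\sum_{i\notin K}\sum_t\tilde q_i(t)\sigma^tL_i$. Then
$$(hy)(k)=\alpha^k+\sum_{i\notin K}r_i(k),\qquad r_i(k)=\sum_t(q_i-\tilde q_i)(t)\,L_iy(t+k).$$
It suffices to show that $\varepsilon\hat r_i(\mu)\to0$. For then $hy$ is regular with $\operatorname{res}(hy)=1$, so that $hg\in\mathcal N$, and (6) gives $\operatorname{res}(hy)=0$, a contradiction.

Multiplying $q_i$ by $\alpha^t$ and $L_iy$ by $\alpha^{-t}$, we may take $\alpha=1$ in this estimate. Drop the index $i$, write $s=L_iy$, and let $T$ be the least integer not less than $1/\varepsilon$. Then
$$\varepsilon\hat r(\mu)=\sum_t(q-\tilde q)(t)\,\bar s(t),\qquad\bar s(t)=\varepsilon\sum_{k\ge0}\mu^{-k-1}s(t+k).$$

Consider first $t\ge T$. The pairs with $t\ge9\max(T,k)$ contribute $o(1)$ by (5). The remaining pairs with $(l-1)T\le k<lT$ contribute at most
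$$\varepsilon\,2^{1-l}\,\|q\|_{[T,9lT)}\,\|s\|_{[T,10lT)}\le2^{1-l}l^C\,o(1),$$
uniformly in $l\ge1$. Their total is $o(1)$.

Next consider $t<T$. If $e\le0$, the contribution is at most
$$C\sum_\tau|s(\tau)|(1+\tau)^{-e}\,\varepsilon\min(1+\tau,T)=o(1).$$
If $e\ge1$, then for $t<T$
$$\bar s(t)=\varepsilon\mu^t\hat s(\mu)-\varepsilon\sum_{\tau<t}\mu^{t-\tau-1}s(\tau)=Q(t)+O(\varepsilon t^e),\qquad Q(t)=\varepsilon\hat s(\mu)\sum_{j<e}\binom tj\varepsilon^j.$$
The error term contributes $o(1)$ by dominated convergence. We have $Q(t)=O(t^{e-1})$ uniformly for $t\ge T$, so the choice of $\tilde q$ gives
$$\sum_{t<T}(q-\tilde q)Q=-\sum_{t\ge T}qQ=o(1).$$
The claim is proved.

*Step 4.* Take a Bochner–Fejér kernel, that is, a finite sum $\Phi(t)=\sum\kappa_\alpha\alpha^t$ with $|\alpha|=1$ which is non-negative on the integers. It can be chosen with $\kappa_\alpha$ as close to $1$ as we please whenever $\psi_\alpha\ne0$. Put $v=\operatorname{Re}\sum\kappa_\alpha u^\alpha$. By Step 3, $\beta(v)$ is close to $\psi(0)=\beta(z)$. For $L_iv$, formula (7) holds with $\Phi(t-\tau)$ in place of $\alpha^{t-\tau}$. The negative part of $L_iz$ does not contribute to the Lim, which is therefore non-negative. ∎

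Let $\mathcal E$ be the cone of l.r. sequences $u$ with $Lu(t)\ge0$ for large $t$. Let $I_0$ be the set of rows $i$ such that, for every $u\in\mathcal E$, $L_iu(t)=0$ for large $t$.

**LEMMA 4.** *Let $x$ be a solution of* (2). *Then $L_{I_0}x(t)=0$ for large $t$.*

*Let moreover $q$ be a dual sequence with $q_i\ge0$ for $i\notin I_0$. Assume that, for every $u\in\mathcal E$, $p(t)\cdot u(t)\ge0$ for large $t$. Then $\beta(x)$ exists and is non-negative.*

PROOF. Since $q=0$ satisfies the assumptions, we may prove both assertions together. For $u\in\mathcal E$, the sequence $p(t)\cdot u(t)$ is eventually non-increasing. Hence
$$\beta(u)\ge0,\qquad\sum_tq_i(t)\,|L_iu(t)|<\infty\quad(i\notin I_0).\tag{8}$$
It follows that $\beta(v)\ge0$ whenever there is $u\in\mathcal E$ with $v+\eta u\in\mathcal E$ for all $\eta>0$.

Call $(J,\theta)$, with $\theta>0$, *admissible* if some l.r. sequence $\bar u$ satisfies $L_J\bar u=0$ and $L_i\bar u(t)\ge\theta^t$ for $i\notin J$ and large $t$. In that case $I_0\subset J$, and $\sum q_i(t)\theta^t<\infty$ for $i\notin J$. Furthermore,
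$$L_Jy=0\ \text{ and }\ \rho(y)<\theta\quad\text{imply}\quad\beta(y)=0.\tag{9}$$
Indeed, if $y$ is l.r., then $\pm y+\eta\bar u\in\mathcal E$. The general case follows from Proposition 2(b).

We prove the following statement by induction on the size of $J$.

> If $(J,\theta)$ is admissible, $L_Jy\ge0$ and $\rho(y)<\theta$, then $\beta(y)\ge0$ and $L_{I_0}y(t)=0$ for large $t$.

Put $s=L_Jy$ and $\lambda=\rho(s)$. By (9) and Proposition 2(a), we may replace $y$ by a sequence with the same $s$ that belongs to any class in Proposition 2(a) containing $s$, as long as $\rho(y)<\theta$. If $s$ is finitely supported, in particular if $J$ is empty, there is thus nothing to prove. In any case we may assume $\rho(y)\le\lambda$.

Apply Proposition 1 to $J$ at $\lambda+$. If $J'\ne\emptyset$, add $\xi(\mu)\mu^t$ to $\bar u$, with $\mu$ slightly greater than $\lambda$. Then $(J'',\theta')$ is admissible for $\lambda<\theta'<\mu$, and the induction hypothesis applies.

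If $J'=\emptyset$, then (3) and positivity give $\hat s_i(\mu)=O((\mu-\lambda)^{-k})$ as $\mu\downarrow\lambda$. We use the inequality $s_i(t)\le\mu^{t+1}\hat s_i(\mu)$. For $\lambda=0$ it shows that $s$ is finitely supported. For $\lambda>0$, replace $B$, $y(t)$, $q(t)$, $\theta$ by $\lambda B$, $\lambda^{-t}y(t)$, $\lambda^tq(t)$, $\theta/\lambda$. Then $\lambda=1<\theta$, and the same inequality shows that $s$ is tempered. We take $y$ tempered as well.

Let $K$, $e_i$, $u$, $\xi$ be given by Lemma 2. Since $\rho(s)=1$, we have $K\ne J$. The sequences $\bar u+u+\xi(\mu)\mu^t$, with $\mu$ slightly less than $1$, show that $(K,\theta')$ is admissible for every $\theta'<1$. In particular $I_0\subset K$.

By Proposition 2(a) and (b) we can write $y=y'+z$, where $\rho(y')<1$, $z$ is tempered on all the integers and $L_Kz=0$. The induction hypothesis applies to $y'$. It remains to show that $\beta(z)\ge0$.

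For $i\notin J$ choose $e_i\ge1$ so large that $L_iz(t)=O(t^{e_i-3})$ and $(1-\mu)^{e_i-1}L_i\xi$ is regular at $1$. Then $z$ satisfies the assumptions of Lemma 3. If $e_i\ge1$, then $q_i$ has $(C_{1-e_i})$, by (8) applied to $\bar u+u$.

To treat $e_i\le0$, let $\mu<1$ be near $1$, and let $v_\mu(t)$ be the sum of the residues of $\xi(\zeta)\zeta^t/(\zeta-\mu)$ at $\zeta=1$ and $\zeta=\mu$. This is an l.r. sequence with the following properties.

- $v_\mu(0)$ is bounded as $\mu\to1$, being a divided difference of a function regular at $1$.
- If $i\in K$ or $e_i\le0$, then $L_iv_\mu(t)=L_i(\mu)\xi(\mu)\mu^t$.
- If $e_i\ge1$, then $L_iv_\mu(t)$ is a divided difference of order $e_i-1$, at the nodes $1,\dots,1,\mu$, of $\zeta^t$ times a fixed regular function. It is therefore $O((1+t)^{e_i-1})$ uniformly in $\mu$, and $o(t^{e_i-1})$ for fixed $\mu$.

Hence $v_\mu+\eta(\bar u+u)\in\mathcal E$ for all $\eta>0$, and $\beta(v_\mu)\ge0$. This inequality gives
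$$\sum_{e_i\le0}(1-\mu)^{1-e_i}\sum_tq_i(t)\mu^t=O(1)\qquad(\mu\uparrow1).$$
So $q_i$ has $(C_{1-e_i})$ for $e_i\le0$ too, and Lemma 3 applies. Each sequence $v$ in that lemma satisfies $v+\eta(\bar u+u)\in\mathcal E$ for all $\eta>0$. Thus $\beta(v)\ge0$, and $\beta(z)\ge0$. The induction is complete.

Now let $x$ be any solution. Apply Proposition 1 to all rows at $\infty$, and put $J=J''$. The sequences $\xi(\mu)\mu^t$ show that $(J,\theta)$ is admissible for every $\theta$. Let $a_i>0$ and $k_i$ be the leading coefficient and the degree of $h_i$. The relation $\sum h_iL_ix=0$ bounds $f(t)=\sum_{i\in J}a_iL_ix(t+k_i)$ by a constant times the sum of a fixed number of preceding values of $f$. Hence $\rho(L_Jx)<\infty$. Choose $y$ with $L_Jy=L_Jx$ and $\rho(y)<\infty$. The statement just proved applies to $y$.

Finally, $\beta(\xi(\mu)\mu^t)\ge0$ shows that, for $i\notin J$, the sum $\sum_tq_i(t)\mu^t$ has polynomial growth as $\mu\to\infty$. These $q_i$ are therefore finitely supported. On the kernel of $L_J$ the functional $\beta$ thus depends on finitely many terms only, and it vanishes there by (9) and Proposition 2(b). Hence $\beta(x)=\beta(y)\ge0$. ∎

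## § 4. The case where $M_n\ge M_{n+1}$

We are now in a position to prove the approximation theorem.

**THEOREM 1.** *Let $x$ be a solution of* (2) *and $n$ a natural number. There is an l.r. solution $u$ such that, for every $\eta>0$, the sequence $x+\eta u$ coincides for $t\le n$ with an l.r. solution. In particular, every solution of* (2) *or of* (1) *is a pointwise limit of l.r. solutions.*

PROOF. Let $\mathcal V$ be the space of l.r. sequences $v$ with $L_{I_0}v=0$, and $\mathcal U$ the cone of solutions of (2) in $\mathcal V$. The cones $U_t=\{u(t);\ u\in\mathcal U\}$ decrease with $t$. Fix $k$ such that their linear span is constant for $t\ge k$. By Lemma 4 there is $T\ge n$ such that $x'=\sigma^Tx$ satisfies $L_{I_0}x'=0$. We show that $x'(k)\in\overline{U_k}$.

Let $\pi\in R^d$ be non-negative on $U_k$, and put $\ell_0(v)=\pi\cdot v(k)$. Enumerate the functionals $v\mapsto L_iv(t)$, $i\notin I_0$, as $c_1,c_2,\dots$ in order of increasing $t$. Each of them is positive at some element of $\mathcal U$, namely a suitable shift of an element of $\mathcal E$. By the multiplier rule for a single constraint, we find successively numbers $\gamma_j\ge0$ such that
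$$\ell_j=\ell_{j-1}-\gamma_jc_j\ \text{ is non-negative on }\ \{v\in\mathcal V;\ c_l(v)\ge0\text{ for all }l>j\}.$$
Write $q_i(t)$ for the multiplier of $L_iv(t)$.

If $v\in\mathcal V$ is finitely supported, then $\pm v$ belong to this cone for large $j$, so that $\ell_j(v)=0$. On finitely supported sequences, the functional $\lim\ell_j$ therefore factors through $L_{I_0}$. Hence there are real $q_i(t)$, $i\in I_0$, such that
$$\pi\cdot v(k)=\sum_tq(t)\cdot Lv(t)\qquad\text{for all finitely supported }v.$$
Thus $\sigma^{k+1}q$ is a dual sequence. For every sequence $v$ and every $N>k$,
$$\pi\cdot v(k)=\sum_{t<N}q(t)\cdot Lv(t)+p(N)\cdot v(N).\tag{10}$$
Any $u\in\mathcal E$ agrees for large $t$ with an element $u'$ of $\mathcal V$. For large $N$, the number $p(N)\cdot u(N)$ then equals $\ell_j(u')$ for a large $j$, and is non-negative. Since $\mathcal E$ is invariant under shifts in both directions, Lemma 4 applies to $\sigma^{k+1}q$ and $\sigma^{k+1}x'$. It gives $\lim p(N)\cdot x'(N)\ge0$. By (10), $\pi\cdot x'(k)\ge0$. Hence $x(T+k)\in\overline{U_k}$.

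Choose $u\in\mathcal U$ with $u(T+k)\in\operatorname{ri}U_{T+k}\subset\operatorname{ri}U_k$. Then $x(T+k)+\eta u(T+k)\in U_k\subset U_0$. So $x+\eta u$ can be continued from time $T+k$ on by an l.r. solution.

For (1), replace $b$ by $b\,\omega(t)$ with a new variable satisfying $\omega(t+1)=\omega(t)$. Approximate, and divide by $\omega$. ∎

**COROLLARY 1.** *A summable solution of* (2) *is an $\ell^1$-limit of exponentially decaying l.r. solutions. A tempered solution is a pointwise limit of tempered l.r. solutions.*

PROOF. In the first case adjoin a variable $g$ with $g(t)\ge|x(t)|_1+g(t+1)$ and $g\ge0$, starting from $g(t)=\sum_{\tau\ge t}|x(\tau)|_1$. The approximants have tails bounded by their own $g$, so pointwise convergence implies $\ell^1$-convergence. A summable l.r. sequence decays exponentially. In the second case adjoin $|x(t)|_1\le g(t)$ and $(\sigma-1)^kg=0$. ∎

Let $M_n(a)$ be the infimum of the cost over those $x\in S(a)$ which satisfy a linear recurrence of order at most $n$. These values decrease with $n$.

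**THEOREM 2.** *Every point of $\operatorname{ri}V$ is the initial state of an l.r. solution of* (1). *If $a\in\operatorname{ri}\Delta$, then $\lim M_n(a)=M(a)$.*

PROOF. Convex sets with the same closure have the same relative interior ([12], §6). The first assertion thus follows from Theorem 1.

The substitution $y(t)=\delta^tx(t)$, $\omega(t)=\delta^t$ turns (1) into
$$Ay(t)+\delta^{-1}By(t+1)\ge b\,\omega(t),\qquad\omega(t+1)=\delta\omega(t).\tag{11}$$
Let $\Gamma$ be the convex set of pairs $(a,g)$ such that some l.r. element of $S(a)$ has cost at most $g$. Applying Corollary 1 to (11) and dividing by $\omega(0)$, we obtain
$$\Gamma\subset\operatorname{epi}M\subset\overline\Gamma.\tag{12}$$
If $a\in\operatorname{ri}\Delta$ and $g>M(a)$, then $(a,g)\in\operatorname{ri}(\operatorname{epi}M)\subset\Gamma$ ([12], Lemma 7.3). ∎

## § 5. The case where $M_n\le M_{n+1}$

For system (2), let $N$ be the cone of initial states of all solutions, and $C$ that of the summable solutions. Let $N_n$ be the polyhedral cone of initial states of sequences satisfying (2) for $t<n$. Put
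$$D=\{A^{\top}q(0);\ q\ge0\text{ is a tempered dual sequence}\},$$
$$D^+=\{a;\ p\cdot a\ge0\text{ for all }p\in D\}.$$

**THEOREM 3.** *We have $\overline C=D^+$ and $\overline N=\bigcap_nN_n$.*

PROOF. For an exponentially decaying solution, (4) gives $p(0)\cdot x(0)=\sum q\cdot Lx\ge0$. Hence $\overline C\subset D^+$ by Corollary 1.

Conversely let $a\in D^+$. Consider the cone of pairs $(x(0),Lx-s)$, where $x$ and $s\ge0$ are rapidly decreasing. A continuous functional $(p,-q)$ is non-negative on it only if $q\ge0$ is a tempered dual sequence and $p=A^{\top}q(0)$. By the Hahn–Banach theorem there are rapidly decreasing $x^n$ and $s^n\ge0$ with $x^n(0)\to a$ and $Lx^n-s^n\to0$ in the space of rapidly decreasing sequences.

Apply Proposition 1 to all rows at $1-$. Put
$$q_i=h_i(\sigma^{-1})(t+t_0)^l\quad(i\in J''),\qquad q_i=0\quad(i\in J').$$
This is a dual sequence. If $l$ and then $t_0$ are large, then for $i\in J''$ the polynomial $q_i$ is positive for $t\ge0$, and its degree is as large as we please. Since $\sum q\cdot s^n=p(0)\cdot x^n(0)+o(1)$, the sequences $s^n_{J''}$ form a bounded set of rapidly decreasing sequences. A subsequence therefore converges in that space to some $s\ge0$.

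By Proposition 2(a), we can alter $x^n$ by terms tending to $0$ so that $L_{J''}x^n=s$. For $i\in J'$ we then have $L_ix^n\ge-\nu^n$, where $\nu^n\ge0$ tends to $0$ in the same space. Add to $x^n$ the sequence
$$\sum_{j\ge0}\gamma_j\,\xi(\mu_j)\mu_j^t,\qquad\mu_j=1-2^{-j-j_0},\qquad\gamma_j=C_1\,2^{jk}\max_{2^j\le t+1<2^{j+1}}\nu^n(t).$$
For large $j_0$, $k$ and $C_1$, independent of $n$, the result is a solution of (2). The added term tends to $0$ in $\ell^1$. Hence $a\in\overline C$.

For the second equality, the inclusion $\overline N\subset\bigcap N_n$ is clear. Let $x^n(0)=a$ and $Lx^n(t)\ge0$ for $t<n$, and extend $x^n$ by zero to negative times. Apply Proposition 1 at $\infty$. The relation $\sum h_iL_ix^n=0$ holds on all the integers, and the leading coefficients of the $h_i$ are positive. By induction on the time at which this relation is evaluated, each $L_ix^n(t)$ with $i\in J''$ is bounded in $n$.

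Pass to a subsequence and alter $x^n$ as before, now in the topology of pointwise convergence. We get $L_{J''}x^n\ge0$, and $L_ix^n\ge-\nu^n$ for $i\in J'$, with $\nu^n\to0$ pointwise. Put
$$\varphi^n(t)=C_1\sum_{\tau\le t}\Lambda^{t-\tau}\nu^n(\tau),$$
with $C_1$ and $\Lambda$ large. Since $\varphi^n(t+1)\ge\Lambda\varphi^n(t)$, the leading term of $L_i\xi$ dominates, and $x^n+\xi(\sigma)\varphi^n$ is a solution. Its initial state tends to $a$. ∎

**THEOREM 4.** *The inequality $M^*(a)\le M(a)$ holds for every $a$. If $a\in\operatorname{ri}\Delta$, then $M^*(a)=M(a)$, and $M^*(a)$ is the supremum over the l.r. elements of $S^*$.*

PROOF. For $w\in S^*$, the dual objective is an affine function of $a$. Summation by parts shows that it is at most $g$ at each $(a,g)\in\Gamma$. The first assertion follows from (12).

Adjoin to (11) the constraint $g(t)-g(t+1)\ge c\cdot y(t)$, and let $C$ and $D$ be the cones of this homogeneous system. The section $\omega=1$ of $C$ lies between $\Gamma$ and $\operatorname{epi}M$. So the section $\omega=1$ of $\overline C$ is $\overline\Gamma$.

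In a dual sequence of this system, the multiplier of the new constraint is a constant $\gamma\ge0$. The multipliers $w$ of the first constraint in (11) satisfy $\delta A^{\top}w(t+1)+B^{\top}w(t)=\gamma\delta c$. By (4), the corresponding element of $D$ takes at $(a,1,g)$ the value
$$\gamma g-(\gamma c-A^{\top}w(0))\cdot a-\sum\delta^t\,b\cdot w(t).\tag{13}$$
Let $a\in\operatorname{ri}\Delta$ and $g<M(a)$. Then $(a,g)\notin\overline\Gamma$, since a convex function is lower semicontinuous at relative interior points of its domain ([12], §7). By Theorem 3, (13) is negative for some element of $D$. Non-negative dual sequences are the solutions of a system of type (2), so by Corollary 1 we may take this element to be l.r.

We have $\gamma>0$, because (13) is non-negative when $g$ is replaced by a number greater than $M(a)$. Thus $w/\gamma$ is an l.r. element of $S^*$ whose objective exceeds $g$. ∎

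**COROLLARY 2.** *Let $a\in\operatorname{ri}\Delta$. Let $b_n(t)$ increase to $b$ for each $t$, and assume that $\delta^tb_1(t)$ is rapidly decreasing. Let $M_n$ be the value of the program with right-hand side $b_n(t)$, taken over the $x$ for which $\delta^tx(t)$ is rapidly decreasing. Then $M_n$ increases to $M(a)$.*

PROOF. By Theorem 2, $M_n\le M_{n+1}\le M(a)$. For $w\in S^*$,
$$M_n\ge(c-A^{\top}w(0))\cdot a+\sum\delta^t\,b_n(t)\cdot w(t).$$
Let $n\to\infty$ and apply Theorem 4. ∎

To make these limits effective, we must avoid deciding the positivity of an arbitrary l.r. sequence. We use the familiar analysis of dominant terms on a torus (cf. [11]).

**LEMMA 5.** *Let $A$ and $B$ be rational. For each of the classes of all, of summable and of tempered solutions of* (2), *one can effectively enumerate a dense subset of the set of initial states, consisting of points with algebraic coordinates.*

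PROOF. By Theorem 1 and Corollary 1 it suffices to approximate an l.r. solution $u$ in the class. For large $t$ write
$$u(t)=\sum_jP_j(t)(\lambda_j\zeta_j)^t,\qquad\lambda_j>0,\quad|\zeta_j|=1,$$
with distinct bases $\lambda_j\zeta_j$. The closure $G$ of the set of points $(\zeta_j^t)_j$ is a subgroup of a torus, defined by finitely many monomial equations.

If $L_iu$ is not eventually zero, its dominant part has the form $t^k\lambda^tf_i((\zeta_j^t)_j)$, where $f_i$ is a linear form. On $G$ this form is non-negative and not identically zero. Its mean, which is the coefficient belonging to $\zeta_j=1$, is therefore positive. Hence the part $u^+$ of $u$ with $\zeta_j=1$ belongs to $\mathcal E$. After adding to $u$ a small multiple of a high shift of $u^+$, we have $f_i\ge\eta>0$ on $G$ for all these rows.

For large $T$ the following conditions then hold.

- The displayed formula is valid for $t\ge T$, and (2) holds for $t<T$.
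- The point $(\zeta_j)$ satisfies the monomial equations.
- For each row, either all coefficients of the exponential polynomial $L_iu$ vanish, or $f_i\ge\eta$ on the subgroup defined by these equations and the non-dominant terms $\gamma\,t^l(\lambda_j\zeta_j)^t$ satisfy
$$\lambda_j(1+1/T)^{\max(l-k,0)}\le\lambda,\qquad\sum|\gamma|\,T^l\lambda_j^T\le\eta\,T^k\lambda^T.$$

Conversely, these conditions imply that $u$ is a solution. Summability or temperedness is ensured by $\lambda_j<1$ or $\lambda_j\le1$. Once the discrete data are fixed, all the conditions are semialgebraic over the rationals in the remaining parameters. Run through the discrete data, and use Tarski's procedure to list the algebraic points of the resulting sets of initial states. ∎

**THEOREM 5.** *Let $A,B,b,c,\delta$ and $a$ be rational.*

(a) *One can effectively construct finite linear programs, with algebraic coefficients, whose values satisfy*
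$$\underline M_n\le\underline M_{n+1}\le M(a)\le\overline M_{n+1}\le\overline M_n.$$
*Both sequences tend to $M(a)$ unless $a$ lies on the relative boundary of $\Delta$.*

(b) *There is an algorithm which decides whether $a\in V$, and which halts whenever $a$ is not on the relative boundary of $V$.*

PROOF. Use the homogeneous system in the proof of Theorem 4. By Lemma 5, enumerate a dense subset $z_1,z_2,\dots$ of the section $\omega=1$ of $C$, and a dense subset $p_1,p_2,\dots$ of $D$. Put
$$\overline M_n=\inf\{g;\ (a,g)\in\operatorname{conv}(z_1,\dots,z_n)\},$$
$$\underline M_n=\inf\{g;\ p_j\cdot(a,1,g)\ge0\text{ for }j\le n\}.$$
The convex hulls exhaust $\operatorname{ri}\Gamma$. By Theorem 3, the half-spaces intersect in $\overline\Gamma$. Now (a) follows from (12).

For (b), enumerate a dense subset of $V$ in the same way. If $a\in\operatorname{ri}V$, it lies in the convex hull of finitely many of the listed points. If $a\notin\overline V$, the second equality of Theorem 3, applied to the homogenization of (1), shows that finitely many of the inequalities (1) are inconsistent with $x(0)=a$. Search for both certificates simultaneously. ∎

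## § 6. Counter examples

In Examples 1 and 2 we have $b=0$, and we use the discounted variables of (11). Thus the feasible solutions are summable and the cost is a plain sum. The first example shows that ordinary truncation and bounded prices can fail at an interior state.

**EXAMPLE 1.** Minimize $-\sum u(t)$ subject to
$$y(t+1)=y(t)+v(t)-u(t),\qquad v(t+1)\ge v(t),\qquad u(t)\ge0.$$
Summability forces $v\le0$ and $\sum u=y(0)+\sum v$. The state $(y,v,u)=(3,-1,1)$ is interior to $\Delta$, and $M=-2$ there. If only finitely many constraints are kept, the value is $-\infty$.

In every dual solution, the multiplier of the first constraint is a constant of modulus at least $1$. The multiplier of the second then increases by at least $1$ at each stage. So there is no bounded dual solution.

Next we show that Theorem 4 and Corollary 2 can fail on the boundary.

**EXAMPLE 2.** Minimize $-\sum u(t)$ subject to
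$$y(t+1)\ge2y(t)+u(t),\qquad v(t+1)\le v(t)-u(t),\qquad u(t)\ge0.$$
Every feasible solution satisfies $\sum2^{-t-1}u(t)\le-y(0)$ and $\sum u(t)\le v(0)$. Hence $M=0$ at $(y,v,u)=(0,1,0)$.

At $(-\varepsilon,1,0)$ we may put $u(t)=1$ at one late stage, so $M=-1$ there. The dual objective is continuous in $a$, and therefore $M^*\le-1<M$ at $(0,1,0)$. If the first constraint is relaxed by $1/n$ at $t=0$, then $M_n=-1$ for all $n$.

A boundary point of $V$ need not be the initial state of an l.r. solution.

**EXAMPLE 3.** Let $y(t+1)$ be the rotation of $y(t)\in R^2$ through the angle $\vartheta$ with $\cos\vartheta=3/5$. Require
$$g(t)\ge0,\qquad2g(t)-g(t+1)\ge|y_1(t)|.$$
Take $y(0)=(1,0)$ and $g(0)=\sum2^{-t-1}|\cos t\vartheta|$. There is exactly one solution, and it satisfies $2g(t)-g(t+1)=|\cos t\vartheta|$. Since $\vartheta/\pi$ is irrational, this sequence has infinitely many nonzero Fourier–Bohr coefficients. It is not l.r.

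Finally, Theorem 1 does not extend to convex constraints which are not polyhedral.

**EXAMPLE 4.** Consider
$$x(t+1)=x(t)+1,\qquad x(t)\ge1,\qquad y(t+1)-y(t)\ge1/x(t),\qquad y(t)^2\le4x(t).$$
One solution is $x(t)=t+1$, $y(t)=\sum_{j=1}^t1/j$. In every solution $y$ is unbounded and $O(\sqrt t)$, so no solution is l.r.
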